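# The exact exponential cost of small blocks in objective-independent relaxations of quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite programming (SDP) relaxation of a quadratically constrained quadratic program in $n$ variables is often replaced by a relaxation with smaller semidefinite blocks and second-order cones. We determine, up to a subexponential factor, how many blocks this takes when the relaxation is chosen before the objective. For optimization over the sphere and fixed $\beta>1$, the least number of blocks of order $k\le n/\beta$ that keeps the bound within a factor $\beta$ of the SDP bound for all trace-zero objectives is
$$\exp\!\big(\tfrac n2\,D(k/n\,\|\,1/\beta)+o(n)\big),$$
where $D$ is the binary relative entropy. The lower bound allows arbitrary auxiliary variables, while the upper bound uses none. The result extends to blocks of unequal orders. For binary problems and fixed $r>1$, subexponentially many blocks of order $n/r$ must lose a factor $r-o(1)$, and overlapping principal submatrices attain this factor asymptotically.

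**Keywords** Nonconvex quadratic programming · Semidefinite programming · Second-order cone programming · Extended formulations

## 1 Introduction

Semidefinite relaxations of quadratically constrained quadratic programs (QCQPs) are strong, but their one large matrix constraint is expensive. Burer, Kim and Kojima [7] replace it by $r$ blocks of order about $n/r$, together with second-order cone programming (SOCP) constraints. They measure the loss by the ratio of the new bound to the SDP bound. They leave open how to predict this loss from the design choices, and they suggest that overlapping blocks would reduce it.

This raises a more basic question. Given a list of block orders, what is the best ratio that *any* relaxation with those blocks can guarantee?

We answer it for optimization over the sphere, for each fixed ratio $\beta>1$ and large $n$. A block of order $k$ has an explicit weight, roughly the probability that a random $k$-dimensional subspace captures a fraction $1/\beta$ of the squared length of a given vector. Ratio $\beta$ is attainable if the weights sum to at least $n^{12}$. If their sum is exponentially small, every relaxation misses the ratio on almost all objectives in a natural family.

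The construction only requires the matrix variable to be semidefinite on random subspaces. Hence no choice of constraint splittings, valid inequalities or auxiliary variables improves its exponent. For binary problems we find the best ratio attainable with subexponentially many blocks of order $n/r$. Overlapping principal submatrices achieve it.

Our results have limits. The relaxation may depend on the constraints but not on the objective. This restriction is necessary, since our hard objectives are easy for a method that sees them first. We count blocks rather than running time, and the lower bounds are asymptotic.

### 1.1 Notation

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $A\bullet X=\operatorname{tr}(AX)$, and $|x|$ for the Euclidean norm. Logarithms are natural, $\gamma$ is the standard normal law on $\mathbb R$, and
$$D(\kappa\|\eta)=\kappa\log\frac\kappa\eta+(1-\kappa)\log\frac{1-\kappa}{1-\eta}.$$
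A *kernel of rank at most $k$* is a function $K(x,y)=\psi(x)\cdot\chi(y)$, where $\psi,\chi$ are Borel maps into $\mathbb R^k$. The positive constants $c,C$ may change from line to line. They may depend on parameters that have been fixed, but never on $n$.

## 2 The problem, earlier work and main results

We consider the homogeneous QCQP
$$\begin{array}{ll}\text{minimize}&x^TAx\\ \text{subject to}&x^TA_ix+\alpha_i\le0\quad(i=1,\dots,m),\qquad x^Tx=n.\end{array}\tag{1}$$
Its SDP relaxation replaces $xx^T$ by $X\succeq0$ and has value $b_{\rm SDP}(A)$. We assume that $X=I$ is feasible for this relaxation. Adding a multiple of $I$ to $A$ only shifts the objective, so we normalize $\operatorname{tr}A=0$. Then $b_{\rm SDP}(A)\le0$.

The two basic cases are the *sphere problem*, with $m=0$, and the *binary problem*, with feasible set $\{\pm1\}^n$.

A *block relaxation with orders* $k_1,\dots,k_N$, where $N\ge1$, is a set
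$$R=\{X\in\mathbb S^n:\ \exists z\ \text{ with }\ L_0(X,z)=0,\ \ L_j(X,z)\succeq0\ \ (j=1,\dots,N)\}\tag{2}$$
that contains $xx^T$ for every feasible $x$. The maps $L_j$ are affine, and $L_j$ takes values in $\mathbb S^{k_j}$ for $j\ge1$. The numbers of equations and auxiliary variables are unrestricted.

Put $b_R(A)=\inf_{X\in R}A\bullet X$. We say that $R$ *has ratio $\beta$ on $A$* if $b_R(A)\ge\beta\,b_{\rm SDP}(A)$. It *guarantees ratio $\beta$* if this holds for all trace-zero $A$.

A linear inequality is a block of order 1. A second-order cone of dimension $d$ can be represented with at most $d$ blocks of order 2 [4]. Thus (2) covers mixed SOCP-SDP relaxations, including those based on diagonal dominance [1]. It covers the constructions of [7, 18] when (1) is written with the linear objective $A\bullet X$ and the constraints $X_{ab}=x_ax_b$. It does not cover splittings adapted to $A$, as used in [7, 10].

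### 2.1 Earlier work

The semidefinite cone has no exact representation with smaller blocks [3, 13], and very accurate linear approximations of SDPs can require exponential size [6]. For a constant ratio on the sphere problem, Aubrun and Szarek [2] show that $e^{\Theta(n)}$ linear inequalities are necessary and sufficient without auxiliary variables. With auxiliary variables, Fawzi [14] proves the lower bound $e^{c\sqrt n}$.

The closest work is that of Song and Parrilo [23]. For blocks of order $k$ they prove
$$N\ge\exp\big(c\min\{\sqrt n,\ n/k\}\big),$$
and they ask whether this is tight. The bound does not grow with $n$ when $k=n/r$, which is the regime of [7]. For constraints on subspaces without auxiliary variables, they obtain an exponential bound when $k/n$ stays below $1/\beta^2$.

Lower bounds on the total size of SDP formulations [19–21] address a different question. Here a single block of order $n$ is already exact.

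### 2.2 Main results

Throughout, $\beta>1$ is fixed and $\eta=1/\beta$. Define
$$J(\kappa)=\begin{cases}\frac12D(\kappa\|\eta)&\text{if }0\le\kappa\le\eta,\\ 0&\text{if }\kappa\ge\eta,\end{cases}\qquad\qquad W=\sum_{j=1}^Ne^{-nJ(k_j/n)}.$$
The function $J$ is continuous and nonincreasing. For $|y|^2=n$, let $A_y=yy^T-I$.

**Theorem 1** *Fix $\beta>1$ and $\varepsilon>0$. For all sufficiently large $n$ and all lists $k_1,\dots,k_N$, the following hold.*

*(a) If $W\ge n^{12}$, then every problem (1) for which $I$ is SDP-feasible has a block relaxation that guarantees ratio $\beta$, has orders at most $k_1,\dots,k_N$, and uses no auxiliary variables.*

*(b) A block relaxation of the sphere problem with orders $k_1,\dots,k_N$ has ratio $\beta$ on $A_y$ for at most a fraction $e^{\varepsilon n}W$ of the points $y$ of the sphere. In particular, it guarantees ratio $\beta$ only if $W\ge e^{-\varepsilon n}$.*

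Taking equal orders gives the exact rate.

**Corollary 1** *For fixed $\beta>1$, the least number of blocks of order at most $k$ that guarantees ratio $\beta$ for the sphere problem is $e^{nJ(k/n)+o(n)}$, uniformly in $1\le k\le n$. For linear relaxations, and for SOCP relaxations measured by total cone dimension, the least size is*
$$\Big(\frac{\beta}{\beta-1}\Big)^{n/2+o(n)}.$$

This answers the question of [23] for every constant worst-case ratio. Table 1 gives the rates for the block orders tested in [7].

**Table 1** The base $e^{J(k/n)}$ of the least number of blocks

| $\beta$ | $k=o(n)$ | $k=n/8$ | $k=n/4$ | $k=n/2$ |
|---|---|---|---|---|
| 1.05 | 4.58 | 3.15 | 2.38 | 1.53 |
| 1.5 | 1.73 | 1.37 | 1.20 | 1.03 |
| 2 | 1.41 | 1.17 | 1.07 | 1 |

A relaxation of the binary problem may use cuts that are invalid for the SDP, such as triangle inequalities. They do not move the threshold.

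**Theorem 2** *(a) For $2\le k\le n$, the binary problem has a relaxation that guarantees ratio $(n-1)/(k-1)$ and whose blocks are at most $n(n+1)/2$ principal submatrices of order $k$.*

*(b) Fix $1<\beta<r$. There is $c>0$ such that, for large $n$, a block relaxation of the binary problem with at most $e^{cn}$ blocks of order at most $n/r$ has ratio $\beta$ on $A_y$ for at most a fraction $e^{-cn}$ of the points $y\in\{\pm1\}^n$.*

## 3 Relaxations from overlapping blocks

Both constructions keep the linear constraints of the SDP and choose blocks that imply
$$\eta X+(1-\eta)I\succeq0.\tag{3}$$
The matrix in (3) is then SDP-feasible and has objective value $\eta A\bullet X$. So (3) guarantees ratio $1/\eta$.

### 3.1 A simple case

It is known that semidefiniteness of all principal submatrices of order $k$ implies (3) with $\eta=(k-1)/(n-1)$ [5]. Only a few of them are needed.

*Proof of Theorem 2(a)* Let $\mathbf 1_S$ be the indicator vector of a uniformly random $k$-subset $S$ of the indices. Then
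$$\mathbb E\,\mathbf 1_S\mathbf 1_S^T=\tfrac kn\big(\eta\mathbf 1\mathbf 1^T+(1-\eta)I\big),\qquad\eta=\tfrac{k-1}{n-1}.$$
By Carathéodory's theorem, this matrix is a nonnegative combination of at most $n(n+1)/2$ matrices $\mathbf 1_S\mathbf 1_S^T$. Impose $X_{SS}\succeq0$ for these sets, together with $X_{ii}=1$ for all $i$. Multiplying the combination entrywise by $X$ gives (3). ∎

### 3.2 Random subspaces

The general construction extends the random nets of [2] from lines to subspaces.

*Proof of Theorem 1(a)* We may assume that all $k_j<n$. Choose independent uniformly random subspaces $V_j$ of dimension $k_j$, with orthogonal projectors $P_j$. Require $X$ to be positive semidefinite on each $V_j$. These are the $N$ blocks; the linear constraints of (1) are retained and are not counted in the list.

Fix a unit vector $u$, and call $j$ *successful* if
$$|P_ju|^2\ge1-(1-\eta)(1-2/n).$$
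The variable $|P_ju|^2$ has the beta law with parameters $k_j/2$ and $(n-k_j)/2$. By Stirling's formula, its density at $z$ is at least $c\,e^{-nD(\kappa\|z)/2}$, where $\kappa=k_j/n$.

Put $\eta_1=\max\{\eta,\kappa\}$ and consider the $z$ with $(1-z)/(1-\eta_1)\in[1-3/n,\,1-2/n]$. These values are successful, form an interval of length at least $n^{-2}$, and satisfy
$$D(\kappa\|z)\le2J(\kappa)-\log(1-3/n).$$
So $j$ is successful with probability at least $cn^{-2}e^{-nJ(\kappa)}$. By Chernoff's bound, at least $n^9$ indices are successful, except with probability $e^{-cn^9}$.

Condition on the set of successful indices, and put $w_j=P_ju/|P_ju|$ for these indices. The $w_j$ are independent. By symmetry,
$$\mathbb E\,w_jw_j^T=\theta_juu^T+(1-\theta_j)I/n.$$
Since $(w_j\cdot u)^2=|P_ju|^2$, we have $\theta_j\ge\eta+(1-\eta)/n$. Let $\rho=(1-\eta)/(2n^2)$. By Hoeffding's inequality applied entrywise, the average of the $w_jw_j^T$ is within $\rho/2$ of its mean in operator norm, except with probability $e^{-cn^3}$.

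A $\rho/4$-net of the unit sphere has $e^{O(n\log n)}$ points, so some choice of subspaces works for the whole net. For this choice and *every* unit vector $u$, there is a convex combination $Y$ of matrices $ww^T$ with $w\in\bigcup_jV_j$ such that
$$\|Y-\theta uu^T-(1-\theta)I/n\|_{\rm op}\le\rho\quad\text{for some }\theta\ge\eta+(1-\eta)/n.$$

Now let $X$ be feasible with least eigenvalue $-\lambda<0$, and let $u$ be a corresponding unit eigenvector. The nuclear norm of $X$ is at most $n+2n\lambda$. Hence
$$0\le X\bullet Y\le-\theta\lambda+1-\theta+\rho(n+2n\lambda).$$
This gives $\eta\lambda\le1-\eta$, which is (3). ∎

## 4 The lower bound

We view the slack of a relaxation as a probability density on pairs $(x,y)$. Under this density,
$$t=t(x,y)=x\cdot y/\sqrt n$$
has the limiting law
$$\gamma_\eta(dt)=(1-\eta+\eta t^2)\,\gamma(dt).$$
This law has no Gaussian convolution factor of variance above $1-\eta$.

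The blocks write the slack as a sum of squares of low-rank kernels. We cut each square into few pieces on which $t$ and the kernel are nearly jointly Gaussian. A kernel of rank $k$ accounts for only $k$ directions of $x$, and the other directions contribute a Gaussian factor. Keeping that factor small forces the pieces to have small volume, which gives the rate $J$.

That inner products cannot concentrate on large product sets is familiar from lower bounds for the gap-Hamming problem [8, 25]. The exact rate requires the finer, Gaussian description developed below.

### 4.1 From relaxations to sums of squares

Let $B=\{x:|x|^2\le n\}$. Let $\sigma$ be the uniform probability measure on $B$ for the sphere problem, and on $\{\pm1\}^n$ for the binary problem.

Given $R$, let $\mathcal Y$ be the set of feasible $y$ with $b_R(A_y)\ge-\beta n$. Since $b_{\rm SDP}(A_y)\ge-n$, this set contains every feasible $y$ for which $R$ has ratio $\beta$ on $A_y$. For the sphere problem, we also include in $\mathcal Y$ the segments joining these points to the origin. In both cases our task is to bound $\sigma(\mathcal Y)$. Define
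$$M(x,y)=\eta\,t^2+(1-\eta)|x|^2|y|^2/n^2,$$
and note that $0\le M\le n$ on $B\times B$.

The following is the standard factorization argument [16, 26].

**Proposition 1** *On $\operatorname{supp}\sigma\times\mathcal Y$ we have $M=\sum_\ell K_\ell^2$. The sum consists of one kernel of rank at most 1 and, for each $j$, of $k_j^2$ kernels of rank at most $k_j$.*

*Proof* Restrict $(X,z)$ to the affine hull of the lifted feasible set in (2). Compress each $L_j$ to its range at a relative interior point. The resulting system is strictly feasible.

For $y\in\mathcal Y$ with $|y|^2=n$, the affine function $1+(\eta/n)A_y\bullet X$ is nonnegative on $R$. By conic duality it equals $h_0(y)+\sum_jH_j(y)\bullet L_j(X,z)$ on the lifted feasible set, with $h_0(y)\ge0$ and $H_j(y)\succeq0$. For feasible $x$, let $F_j(x)$ be the value of $L_j$ at a lift of $xx^T$. Then
$$M(x,y)=h_0(y)+\sum_j\|F_j(x)^{1/2}H_j(y)^{1/2}\|_F^2.$$
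All choices can be made semialgebraic, and hence Borel. Expand the Frobenius norms entrywise. For the sphere problem, extend the kernels to $B$ by homogeneity. ∎

We write $k(\ell)$ for the rank bound of $K_\ell$, and set $K_\ell(x,y)=0$ for $y\notin\mathcal Y$.

### 4.2 A test function

Gaussian vectors below may be degenerate and may have nonzero mean.

**Lemma 1** *For each $\delta>0$ there is a bounded Lipschitz function $\varphi$ with $\int\varphi\,d\gamma_\eta\le-1$ and the following property. If $(\xi,\zeta)$ is Gaussian, $\mathbb E\zeta^2=1$, and*
$$\operatorname{Var}(\xi\mid\zeta)\ge(1+\delta)(1-\eta)\quad\text{or}\quad\operatorname{Var}\xi\ge1+\delta,$$
*then $\mathbb E[\zeta^2\varphi(\xi)]\ge0$.*

*Proof* Choose $v\in(1-\eta,1)$ with $v\le(1+\delta)(1-\eta)$, and put
$$\varphi_1(t)=\int_{-T}^T(1-|\theta|/T)\,e^{v\theta^2/2}\cos(\theta t)\,d\theta.$$
The convolution of $\varphi_1$ with $\mathcal N(0,v)$ is a Fejér kernel, and so is nonnegative. Under the first alternative, therefore, $\mathbb E[\varphi_1(\xi)\mid\zeta]\ge0$.

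The characteristic function of $\gamma_\eta$ is $(1-\eta\theta^2)e^{-\theta^2/2}$. As $T\to\infty$,
$$\int\varphi_1\,d\gamma_\eta\to\sqrt{\frac{2\pi}{1-v}}\Big(1-\frac\eta{1-v}\Big)<0.$$
Fix a large $T$ and rescale $\varphi_1$ so that this integral is $-2$.

Under the second alternative, write $\xi=\mathbb E\xi+sg$ with $g$ standard normal and $s\ge\sqrt{1+\delta}$. Our test functions are even, so we may assume $\mathbb E\xi\ge0$. We have $\mathbb E[\zeta^2\mid g]=(a+bg)^2+d^2$ with $a^2+b^2+d^2=1$. For $S\ge1$ and $g_0=S+\frac12$,
$$\int_S^{S+1}\big((a+bg)^2+d^2\big)\,dg=(a+bg_0)^2+\frac{b^2}{12}+d^2\ge\frac1{12(1+2g_0^2)}.$$
It follows that
$$\mathbb E\big[\zeta^2;\ |\xi|\ge S\sqrt{1+\delta}\big]\ge q:=cS^{-2}e^{-(S+1)^2/2}.$$
Let $\varphi_2$ equal $\|\varphi_1\|_\infty/q$ for $|t|\ge S\sqrt{1+\delta}$, vanish for $|t|\le S\sqrt{1+\delta}-1$, and be linear in between. Then $\int\varphi_2\,d\gamma_\eta\le e^{-\delta S^2/2+O(S)}\le1$ for large $S$. Take $\varphi=\varphi_1+\varphi_2$. ∎

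### 4.3 Two conditioning lemmas

The first lemma splits a bounded random vector into sub-Gaussian parts. Its greedy proof is in the spirit of the density-restoring partitions of [15].

**Lemma 2** *Let $Z$ be a random vector with $|Z|\le\rho$, and let $H>0$. There is a random label $i\in\{1,2,\dots\}$, drawn given $Z$, such that $\mathbb P(i>m)\le\exp(-me^{-H})$ for all integers $m\ge0$ and, with $b_i=\mathbb E[Z\mid i]$,*
$$\mathbb E\big[e^{u\cdot(Z-b_i)}\mid i\big]\le e^{\rho^2|u|^2/(4H)}\qquad\text{for all }u.$$

*Proof* Let $\lambda_1$ be the law of $Z$, and put $w_b(z)=\exp(-H|z-b|^2/\rho^2)$. While $\lambda_i\ne0$, choose $b_i$ to maximize $\int w_b\,d\lambda_i$. Assign the measure $w_{b_i}\lambda_i$ to label $i$, and let $\lambda_{i+1}=(1-w_{b_i})\lambda_i$.

Comparison with $b=0$ shows that each step removes at least a fraction $e^{-H}$ of the remaining mass. Comparison with $b=b_i+\rho^2u/(2H)$ gives the displayed inequality. Letting $u\to0$ in it shows that $b_i$ is the conditional mean. ∎

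Call a random pair *$\varepsilon$-Gaussian* if its law is within quadratic Wasserstein distance $\varepsilon$ of the Gaussian law with the same mean and covariance. A pair within distance $\varepsilon$ of any Gaussian law is $2\varepsilon$-Gaussian. To see this, replace a coupling by the Gaussian vector with the same first two moments, and use the triangle inequality.

The second lemma is a central limit theorem. Classical results of this kind assume concentration of norms and overlaps [9, 22], or log-concavity [17]. We instead condition on a weak Gaussian observation, as in the decomposition theorem of Eldan [12].

We use one known identity [11, Eq. (2.25)]. Let $U$ be bounded, let $G$ be an independent standard Gaussian vector, and put $h=\tau U+\sqrt\tau\,G$. Then
$$\frac d{d\tau}\,\mathbb E\operatorname{tr}\operatorname{Cov}(U\mid h)=-\mathbb E\|\operatorname{Cov}(U\mid h)\|_F^2.\tag{4}$$

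**Lemma 3** *Fix $\alpha,L,\varepsilon>0$, and let $n$ be sufficiently large. Let $U$ be a random vector of any finite dimension with $|U|^2\le2n$. Let $(v_1,v_2)$ be a pair of random vectors, independent of $(U,G)$, such that*
$$|v_a|\le L,\qquad\mathbb E\,e^{u\cdot v_a}\le e^{L|u|^2/n}\qquad(a=1,2;\ \text{all }u).$$
*Then for some $\tau\in[\alpha,2\alpha]$, with probability at least $1-\varepsilon$, the pair $(U\cdot v_1,U\cdot v_2)$ is $\varepsilon$-Gaussian conditionally on $(h,v_1,v_2)$.*

*Proof* By (4), we can choose $\tau\in[\alpha,2\alpha]$ with $\mathbb E\|\operatorname{Cov}(U\mid h)\|_F^2\le2n/\alpha$. Suppose that the conclusion fails for this choice along a sequence of examples with $n\to\infty$. Define the convex function
$$\Lambda(z)=\log\mathbb E\exp(z\cdot U-\tau|U|^2/2).$$
Its gradient and Hessian at $h$ are the conditional mean and covariance of $U$.

Fix $p\in\mathbb R^2$ and let $v=p_1v_1+p_2v_2$. The conditional log-moment generating function of $U\cdot v$ is $s\mapsto\Lambda(h+sv)-\Lambda(h)$. We show that it is nearly quadratic.

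Append $n$ zero coordinates to $U$, and append to $v$ an independent uniform element of $\{\pm n^{-1/2}\}^n$. Extend $G$ accordingly. This leaves $U\cdot v$ and its conditional law unchanged, and now $1\le|v|\le C$. The unit vector $e=v/|v|$ satisfies
$$\mathbb E(e\cdot u)^2\le C|u|^2/n,\qquad\mathbb E(e\cdot u)^6\le C|u|^6/n^3.\tag{5}$$
If $e'$ is an independent copy of $e$, then every tensor $T$ of order three satisfies
$$\mathbb E\langle T,e^{\otimes3}\rangle^2=\langle T\otimes T,\mathbb Ee^{\otimes6}\rangle\le\|T\|_F^2\big(\mathbb E(e\cdot e')^6\big)^{1/2}\le Cn^{-3/2}\|T\|_F^2.\tag{6}$$

For fixed $U$, put $f(G)=\Lambda(\tau U+\sqrt\tau\,G)$. Let $f=\sum_mf_m$ be its Hermite expansion by total degree, and let $\|\cdot\|$ denote the Gaussian $L^2$ norm. Then
$$\mathbb E_U\sum_mm^2\|f_m\|^2=\mathbb E|\nabla f|^2+\mathbb E\|\nabla^2f\|_F^2\le2\tau n+2\tau^2n/\alpha\le Cn.\tag{7}$$

Use orthonormal coordinates whose first axis is $e$. Let $\Pi_e$ project onto the Hermite products of degree at least three in that coordinate. Comparing coefficients gives
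$$\|\Pi_ef_m\|^2\le\min\{\|\partial_ef_m\|^2,\ \|\partial_e^3f_m\|^2\}.$$
We have $\mathbb E_G|\nabla f_m|^2=m\|f_m\|^2$ and $\mathbb E_G\|\nabla^3f_m\|_F^2\le m^3\|f_m\|^2$. So (5) and (6) give
$$\mathbb E_e\|\Pi_ef_m\|^2\le C\min\{mn^{-1},\,m^3n^{-3/2}\}\,\|f_m\|^2\le Cm^2n^{-5/4}\|f_m\|^2,$$
where the last step takes a geometric mean. By (7), $\mathbb E\|\Pi_ef\|^2\le Cn^{-1/4}$.

Write $G=G^\perp+ge$ with $g=G\cdot e$, and put $F(z)=f(G^\perp+ze)$. Then
$$\mathbb E\min_{\deg q\le2}\int(F-q)^2\,d\gamma\le Cn^{-1/4},\qquad\mathbb E\int F''\,d\gamma\le C.\tag{8}$$
The first bound was just proved. The second follows from (5) and $\operatorname{tr}\nabla^2\Lambda\le2n$.

Let $\lambda_n:\mathbb R^2\to[0,\infty)$ be the conditional log-moment generating function of the centered pair $(U\cdot v_1,U\cdot v_2)$. With $a=|v|/\sqrt\tau$,
$$\lambda_n(sp)=F(g+as)-F(g)-asF'(g).$$
Here $g$ is standard normal, $c\le a\le C$ and $F''\ge0$. Therefore (8) has two consequences for every fixed $p$ and $S$:

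- $\lambda_n(p)$ is bounded in probability.
- The $L^2[-S,S]$ distance from $s\mapsto\lambda_n(sp)$ to the polynomials of degree at most two tends to zero in probability.

The $\lambda_n$ are convex and nonnegative, so the first statement makes them tight for locally uniform convergence. By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and assume that $\lambda_n\to\lambda$ locally uniformly, almost surely. The centered laws then converge weakly and with all moments, and hence in Wasserstein distance, to a law with log-moment generating function $\lambda$.

By the second statement, $\lambda$ is almost surely quadratic on every rational line through the origin. By continuity it is quadratic on every such line, rational or not, so the limit law is Gaussian. Thus the probability of being $\varepsilon$-Gaussian tends to one, a contradiction. ∎

### 4.4 Gaussian pieces of a squared kernel

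**Proposition 2** *Fix $\varepsilon\in(0,1)$, and let $n$ be sufficiently large. Let $K$ be a bounded kernel of rank at most $k\le n$ such that $\pi=K^2\,\sigma\otimes\sigma$ is a probability measure, and let $(x,y)\sim\pi$. There are a bounded map $\psi$ into $\mathbb R^k$, a random label $\omega$, probability measures $\mu_\omega$ on $B$, and an event $\mathcal G$ determined by $(\omega,y)$, such that $\mathbb P(\mathcal G)\ge1-\varepsilon$ and the following hold.*

*(i) On $\mathcal G$, the law of $x$ given $(\omega,y)$ is $\zeta^2\mu_\omega$, where $\zeta=u\cdot\psi$ for some $u=u(\omega,y)$. Under $\mu_\omega$, the pair $(t(\cdot,y),\zeta)$ is $\varepsilon$-Gaussian.*

*(ii) For every measurable family of sets $S_\omega\subseteq B\times B$,*
$$\mathbb P\big(\mathcal G,\ (x,y)\in S_\omega\big)\le e^{\varepsilon n}\sup_\omega\pi(S_\omega).$$

*Proof* Fix $\alpha>0$ with $2\alpha+9\sqrt\alpha<\varepsilon$. All estimates below are uniform in $K$ and in the labels on which we condition.

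*Step 1: balancing.* Take a singular value decomposition $K(x,y)=\sum_{i\le k}s_ia_i(x)b_i(y)$ in $L^2(\sigma\otimes\sigma)$. Since $\sum_is_i^2=1$, the sum $s=\sum_is_i$ is at most $\sqrt n$. Put $\psi_0=(\sqrt{s_i}\,a_i)_i$ and $\chi_0=(\sqrt{s_i}\,b_i)_i$, and define
$$\mu=\frac{|\psi_0|^2}s\,\sigma,\qquad\nu=\frac{|\chi_0|^2}s\,\sigma,\qquad\psi=\sqrt n\,\frac{\psi_0}{|\psi_0|},\qquad\chi=\frac s{\sqrt n}\,\frac{\chi_0}{|\chi_0|},$$
with $0/0=0$. Then $\mu$ and $\nu$ are probability measures, $|\psi|\le\sqrt n$, $|\chi|\le1$, and $\pi=(\psi\cdot\chi)^2\,\mu\otimes\nu$.

*Step 2: comparison with a product measure.* Apply Lemma 2 to $\psi(x)$ under $\mu$, with $H=\alpha n$. Use the resulting rule to draw a label $\omega_1$ from $x$. Let $\mu=\sum_ip_i\mu_i$ be the corresponding decomposition. The joint law of $(\omega_1,x,y)$ is $p_i(\psi\cdot\chi)^2\,\mu_i\otimes\nu$.

Put $m_0=\lceil ne^{\alpha n}\rceil$ and $w_i(y)=\int(\psi\cdot\chi(y))^2\,d\mu_i$. Since $(\psi\cdot\chi)^2\le n$,
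$$\mathbb P(\omega_1>m_0)\le ne^{-n},\qquad\mathbb P\big(w_{\omega_1}(y)<\alpha\big)=\sum_ip_i\int_{w_i<\alpha}w_i\,d\nu\le\alpha.$$
In either event we assign a failure label and stop.

Otherwise, condition on $\omega_1=i$ and $w_i(y)\ge\alpha$, and call the resulting law $\mathbb P_1$. Put $\tilde\chi=\chi/\sqrt{w_i}$ and $\tilde K=\psi\cdot\tilde\chi$. Let $\tilde\nu$ be the probability measure proportional to $w_i1_{\{w_i\ge\alpha\}}\nu$. Then
$$\mathbb P_1=\tilde K^2\,\mathbb P_0,\qquad\text{where }\mathbb P_0=\mu_i\otimes\tilde\nu.$$
For $\tilde\nu$-almost every $y$ we have $\int\tilde K^2d\mu_i=1$ and $|\tilde\chi|\le\alpha^{-1/2}$. Thus $\tilde K(\cdot,y)$ has mean in $[-1,1]$, and the sub-Gaussian bound of Lemma 2 gives $\int\tilde K^4d\mu_i\le C$.

We draw all further labels by the same rules under both laws. By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies
$$\mathbb P_1(\mathcal A)\le C\,\mathbb P_0(\mathcal A)^{1/2}.\tag{9}$$

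*Step 3: Gaussian approximation under $\mathbb P_0$.* Apply Lemma 2 to the bounded vector $(y/\sqrt n,\tilde\chi(y))$ under $\tilde\nu$, again with $H=\alpha n$. This gives a label $\omega_2$ and a conditional mean $(b',b'')$. Put
$$U=(x,\psi(x)),\qquad v_1=(y/\sqrt n-b',\,0),\qquad v_2=(0,\,\tilde\chi(y)-b'').$$
Let $\omega_3$ be the pair $(x\cdot b',\psi(x)\cdot b'')$ rounded to multiples of $1/n$. It takes at most $Cn^3$ values, and
$$(t,\tilde K)=(U\cdot v_1,U\cdot v_2)+\omega_3+O(1/n).$$
Under $\mathbb P_0$ and given $(\omega_2,\omega_3)$, the points $x$ and $y$ are independent and the hypotheses of Lemma 3 hold. Draw $h=\tau U+\sqrt\tau\,G$ as in that lemma, and set $\omega=(\omega_1,\omega_2,\omega_3,h)$.

Let $\mu_\omega$ be the $\mathbb P_0$-law of $x$ given $\omega$. It is also the $\mathbb P_0$-law of $x$ given $(\omega,y)$. With $\mathbb P_0$-probability $1-o(1)$,
$$(t,\tilde K)\text{ is }o(1)\text{-Gaussian under }\mu_\omega,\qquad\omega_2\le m_0,\qquad|h|\le6\sqrt{\alpha n}.\tag{10}$$
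The last bound holds whenever $|G|\le2\sqrt n$, and $G$ has dimension at most $2n$. By (9), the statements (10) also hold with $\mathbb P_1$-probability $1-o(1)$.

*Step 4: conclusion.* Put $w'(\omega,y)=\int\tilde K^2d\mu_\omega$. As in Step 2, $\mathbb P_1(w'<\alpha)\le\alpha$. Let $\mathcal G$ be the event that Step 2 does not fail, (10) holds, and $w'\ge\alpha$. Then $\mathbb P(\mathcal G)\ge1-2\alpha-o(1)$, and (i) holds with $\zeta=\tilde K/\sqrt{w'}$.

On $\mathcal G$ there are at most $Cn^3m_0^2$ triples $(\omega_1,\omega_2,\omega_3)$. Given such a triple and $(x,y)$, the density of $h$ with respect to $\mathcal N(0,\tau I)$ is $\exp(h\cdot U-\tau|U|^2/2)$. By (10), this is at most $e^{9\sqrt\alpha\,n}$ on $\mathcal G$. Integrating first over $(x,y)$ and then over $h$, we obtain
$$\mathbb P\big(\mathcal G,\ (x,y)\in S_\omega\big)\le Cn^3m_0^2\,e^{9\sqrt\alpha\,n}\sup_\omega\pi(S_\omega).$$
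By the choice of $\alpha$, this proves (ii). ∎

### 4.5 Counting the pieces

Fix $\delta>0$. A *$k$-pair* consists of two sets of the form
$$\begin{aligned}\mathcal E&=\{x:(x-a)^T\Sigma^{-1}(x-a)\le(1+\delta)n\},\\ \mathcal F&=\{y:\ y^T\Sigma y\le(1+\delta)n,\ \ y^T\Sigma'y\le(1+\delta)(1-\eta)n\},\end{aligned}$$
where $\Sigma\succeq\Sigma'\succ0$ and $\operatorname{rank}(\Sigma-\Sigma')\le k$. Let $\Phi(k)$ be the supremum of $\sigma(\mathcal E)\sigma(\mathcal F)$ over all $k$-pairs.

**Proposition 3** *Fix $\delta,\varepsilon>0$. For sufficiently large $n$, every block relaxation of the sphere problem or the binary problem with orders at most $n$ satisfies*
$$\sigma(\mathcal Y)\le e^{2\varepsilon n}\sum_\ell\Phi(k(\ell)).$$

*Proof* We may assume that $\sigma(\mathcal Y)>0$ and that $\varepsilon$ is small in terms of $\delta$ and $\eta$. In this proof the constants $c,C$ do not depend on $\varepsilon$.

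Under $\sigma\otimes\sigma$, the law of $(t,|x|,|y|)$ is unchanged by conditioning on $y\in\mathcal Y$, by symmetry. Also, $t$ converges in law to $\gamma$ and has bounded fourth moment, while $|x|^2/n$ and $|y|^2/n$ tend to one in probability. Hence
$$Z:=\sum_\ell\int K_\ell^2\,d(\sigma\otimes\sigma)=(1+o(1))\,\sigma(\mathcal Y).$$
Draw $(\ell,x,y)$ with density $K_\ell^2/Z$. Then $t$ converges in law to $\gamma_\eta$. If $\varphi$ is given by Lemma 1 for $\delta/2$, we have for large $n$
$$\mathbb E\varphi(t)\le-\tfrac12.\tag{11}$$

Apply Proposition 2 conditionally on each $\ell$. Given $(\ell,\omega)$, let $a$ and $\Gamma$ be the mean and covariance of $x$ under $\mu_\omega$. Let $\Gamma'$ be the covariance of the residual after affine least-squares regression of $x$ on $\psi(x)$. Then $\Gamma-\Gamma'$ is positive semidefinite of rank at most $k(\ell)$. So $\Sigma=\Gamma+I/n$ and $\Sigma'=\Gamma'+I/n$ define a $k(\ell)$-pair $(\mathcal E,\mathcal F)$ that depends only on $(\ell,\omega)$.

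Fix $(\ell,\omega,y)$ in $\mathcal G$. Under $\mu_\omega$, couple $(t,\zeta)$ within $L^2$ distance $\varepsilon$ to a Gaussian pair $(\xi',\zeta')$ with the same mean and covariance. Then $\mathbb E\zeta'^2=1$, $\mathbb E\zeta'^4\le3$, and
$$\operatorname{Var}\xi'=\frac{y^T\Gamma y}n,\qquad\operatorname{Var}(\xi'\mid\zeta')=\min_s\operatorname{Var}_{\mu_\omega}(t-s\zeta)\ge\frac{y^T\Gamma'y}n.$$
The inequality holds because $\zeta$ is linear in $\psi$. If $y\notin\mathcal F$, then Lemma 1 applies to $(\xi',\zeta')$ and gives
$$\mathbb E[\varphi(t)\mid\ell,\omega,y]=\int\zeta^2\varphi(t)\,d\mu_\omega\ge-2\varepsilon\|\varphi\|_\infty-\sqrt3\,\varepsilon\operatorname{Lip}(\varphi).$$
Since $\varphi$ is bounded and $\mathbb P(\mathcal G)\ge1-\varepsilon$, comparison with (11) yields $\mathbb P(\mathcal G,\ y\in\mathcal F)\ge c$.

Next, Markov's inequality gives $\mu_\omega(\mathcal E)\ge\delta/(1+\delta)$. A Gaussian variable with second moment one satisfies $\mathbb P(|\zeta'|\le s)\le Cs$ for all $s>0$. So $\|\zeta'1_{\mathcal E}\|_2\ge c$, and therefore $\|\zeta1_{\mathcal E}\|_2\ge c-\varepsilon$. Thus, on $\mathcal G$, the conditional probability of $x\in\mathcal E$ given $(\ell,\omega,y)$ is bounded below.

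Using Proposition 2(ii) and $K_\ell^2\le M\le n$, we conclude that
$$c\le\mathbb P(\mathcal G,\ x\in\mathcal E,\ y\in\mathcal F)\le\frac{ne^{\varepsilon n}}Z\sum_\ell\Phi(k(\ell)).$$
This proves the claim for large $n$. ∎

### 4.6 The sphere and the cube

It remains to bound $\Phi$.

*Proof of Theorem 1(b)* If some $k_j\ge n$, then $W\ge1$ and there is nothing to prove. Otherwise consider a $k$-pair with $1\le k<n$, and put $\kappa=k/n$. Comparing volumes gives
$$\sigma(\mathcal E)\le(1+\delta)^{n/2}(\det\Sigma)^{1/2}.$$
We claim that
$$\sigma(\mathcal F)\le(1+\delta)^{n/2}(\det\Sigma)^{-1/2}\,e^{-nJ(\kappa)}.\tag{12}$$
If $\kappa\ge\eta$, this follows from the first inequality defining $\mathcal F$.

Suppose that $\kappa<\eta$. The matrix $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ is positive definite and has eigenvalue one with multiplicity at least $n-k$. So it dominates an orthogonal projector $P$ of rank $n-k$. For $y\in\mathcal F$, the vector $z=\Sigma^{1/2}y/\sqrt{1+\delta}$ satisfies $|z|^2\le n$ and $|Pz|^2\le(1-\eta)n$. Since $(1-\kappa)/(1-\eta)\ge\kappa/\eta$, these two inequalities imply
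$$\frac\kappa\eta\,|z-Pz|^2+\frac{1-\kappa}{1-\eta}\,|Pz|^2\le n.$$
The volume of this ellipsoid, divided by that of $B$, is
$$\Big(\frac\eta\kappa\Big)^{k/2}\Big(\frac{1-\eta}{1-\kappa}\Big)^{(n-k)/2}=e^{-nJ(\kappa)}.$$
This proves (12).

The determinants cancel in the product, so $\Phi(k)\le(1+\delta)^ne^{-nJ(k/n)}$. Since $J$ is nonincreasing, Propositions 1 and 3 give
$$\sigma(\mathcal Y)\le(n^2+1)\,e^{(2\varepsilon+\delta)n}\,W.$$
As $\varepsilon$ and $\delta$ are arbitrary, the theorem follows. ∎

*Proof of Theorem 2(b)* Choose $\delta>0$ with $\eta-2\delta-2\sqrt\delta>1/r$.

We use Talagrand's inequality [24]: under the uniform measure on $\{\pm1\}^n$, a convex $L$-Lipschitz function deviates from its median by at least $s$ with probability at most $4e^{-s^2/(16L^2)}$. Apply it to $|Q^{1/2}(x-a)|$ with $0\preceq Q\preceq4I$. This function is 2-Lipschitz and has mean square at least $\operatorname{tr}Q$, so its median is at least $\sqrt{\operatorname{tr}Q}-C$. Hence there is $c_0=c_0(\delta)>0$ such that, for large $n$,
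$$\sigma\{x:(x-a)^TQ(x-a)\le\operatorname{tr}Q-\delta n\}\le e^{-c_0n}.\tag{13}$$

Suppose that some $k$-pair has $\sigma(\mathcal E)\sigma(\mathcal F)>e^{-c_0n}$. Let $\lambda_i$ and $\lambda_i'$ be the eigenvalues of $\Sigma$ and $\Sigma'$. Applying (13) to spectral truncations of $\Sigma^{-1}$, $\Sigma$ and $\Sigma'$ gives
$$\begin{gathered}\sum_i\min\{\lambda_i^{-1},4\}\le(1+2\delta)n,\qquad\sum_i\min\{\lambda_i,4\}\le(1+2\delta)n,\\ \sum_i\min\{\lambda_i',1\}\le(1-\eta+2\delta)n.\end{gathered}$$
For every $\lambda>0$,
$$\min\{\lambda,4\}+\min\{\lambda^{-1},4\}-2\ge(1-\lambda)_+^2.$$
The first two bounds therefore give $\sum_i(1-\lambda_i)_+^2\le4\delta n$. By the Cauchy–Schwarz inequality, $\sum_i\min\{\lambda_i,1\}\ge(1-2\sqrt\delta)n$. Eigenvalue interlacing then gives
$$\sum_i\min\{\lambda_i',1\}\ge(1-2\sqrt\delta)n-k.$$
With the third bound, this yields $k\ge(\eta-2\delta-2\sqrt\delta)n>n/r$.

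Thus $\Phi(k)\le e^{-c_0n}$ for all $k\le n/r$. Take $c=\varepsilon=c_0/5$. If $N\le e^{cn}$, Propositions 1 and 3 give, for large $n$,
$$\sigma(\mathcal Y)\le(n^2+1)\,e^{(c+2\varepsilon-c_0)n}\le e^{-cn}.$$ ∎

## 5 Conclusions

For objective-independent relaxations of the sphere problem and a fixed target ratio, the value of a block structure is captured, up to a factor $e^{o(n)}$, by the single number $W$. Auxiliary variables do not improve the exponent. This contrasts with the second-order cone, where they reduce the size of linear approximations from exponential to polynomial [4].

With subexponentially many blocks of order $n/r$, the best guaranteed ratio tends to $r$ for both the sphere problem and the binary problem. Overlapping blocks, proposed in chordal form in [7], attain this limit once chordality is not required.

The results also apply to methods that inspect the objective and then select a relaxation from a fixed list. The intersection of the listed relaxations is again of the form (2), and their weights add. To guarantee a fixed ratio below $r$ with polynomially many blocks of order $n/r$, the list must therefore have $e^{\Omega(n)}$ members. In other words, the choice of partition and splitting must use $\Omega(n)$ bits of information about the objective.

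Two questions remain open. We have not determined the exact exponent for the binary problem beyond the threshold. Nor have we determined the best ratio for full-rank random objectives, such as Gaussian matrices.
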